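# How Verifying Minority Branches Facilitates Learning from Multiple Thinkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain-of-thought data make every efficiently computable function efficiently learnable, provided that all traces come from one source. Real corpora mix many sources and do not label them. Joshi et al. (2026) asked when efficient learning survives such mixing, and showed that it can fail once the number $\kappa$ of sources is unbounded. We determine the cost of mixing for sources described by a table of rules, a family that includes Boolean circuits, finite automata and Turing machines.

For a class of size parameter $B$, we give a distribution-free algorithm that learns from an unlabeled uniform mixture of $\kappa$ sources in time $B^{O(\log\kappa)}$. More generally, it runs in time $B^{O(\log(1/p))}$ whenever one correct source writes each trace with probability at least $p$, even if all other traces are adversarial. The logarithmic exponent is optimal for automata under a standard assumption on local pseudorandom generators. For circuits, statistical query algorithms need it unconditionally. Finally, under a weak pseudorandom function conjecture, we exhibit a class outside this family that is easy to learn from one source and hard to learn from two.

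## 1 Introduction

Intermediate reasoning steps change what can be learned efficiently. A circuit may be cryptographically hard to learn from its output, yet it is easy to learn when every example lists the values of its gates (Rivest and Sloan, 1988; Wies et al., 2023; Malach, 2024; Joshi et al., 2025). These results assume that a single generator, or *thinker*, writes all the traces. Datasets for language models pool many authors, who reach the same answers by different routes.

Joshi et al. (2026) formalized this situation as the *unfiltered uniform mixture*. Each trace is written by one of $\kappa$ correct thinkers, chosen at random and not identified. They asked when the ability to fit one thinker suffices to learn from several. For autoregressive linear thresholds, they proved cryptographic hardness for every $\kappa=\omega(1)$. Their general algorithm, in turn, must actively collect homogeneous batches of traces. These results leave open the case of constant $\kappa$, and they do not say how fast the cost of passive learning grows with $\kappa$.

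In this paper, we answer three questions about this model:

1. Can circuits, automata and Turing machines be learned from an unfiltered mixture?
2. How does the cost depend on the number of thinkers?
3. Is an efficient procedure for fitting one thinker enough to learn from a constant number of them?

Our starting point is a mechanism that Tsilivis et al. (2025) identified in the post-training of models on parity. Their data contain a fraction $p$ of learnable long demonstrations. Greedy decoding misses these demonstrations at a token where they are outnumbered. Filtering by reward then doubles their odds in every round, so $O(\log(1/p))$ rounds suffice.

Their doubling relies on the competing responses being coin flips, half of which fail the verifier. With multiple thinkers, every training trace passes the verifier. We show in Section 3 that a doubling is nevertheless available in any dataset: wherever the good token is outnumbered, conditioning on that token discards at least half of the surviving traces and none of the good ones.

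In Section 4, we turn this observation into an algorithm for *table classes*. Their size parameter $B$ is polynomial in the size and running time of the circuit or machine. We prove that (a) time $B^{O(\log(1/p))}$ suffices when one correct thinker has probability at least $p$ on every prompt, whatever the remaining traces are (Theorem 1), and (b) an exponent of order $\log\kappa$ is necessary already for uniform mixtures, under a cryptographic assumption or for statistical query algorithms (Theorem 2). Learning is therefore polynomial for every constant $\kappa$ and quasi-polynomial for polynomially many thinkers. We know of no earlier guarantee of this kind for a computationally universal class.

Finally, in Section 5, we apply the algorithm to reinforcement learning from a reference model. We also give a conditional negative answer to the third question, with two thinkers and two tokens (Theorem 3).

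## 2 Setup: Mixture of Chains of Thought from Unknown Sources

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. For strings, $s\circ\sigma$ is concatenation, and $s\preceq y$ means that $s$ is a prefix of $y$. The notation $\tilde O$ hides factors polylogarithmic in $1/p$, $1/\varepsilon$ and $1/\delta$.

**Models.** Let $\mathcal X$ be a set of prompts, $\Sigma$ an alphabet and $T$ a generation length. A *table class* has $M\ge1$ slots and $N\ge2$ rules. It is specified by known maps

$$a(x,s)\in[M],\qquad g_v(x,s)\in\Sigma\quad(v\in[N]),$$

defined for prompts $x$ and prefixes $s$ of length less than $T$. A thinker is a table $\theta\in[N]^M$. After writing $s$, it looks up slot $j=a(x,s)$ and appends $g_{\theta_j}(x,s)$. We denote its full trace by $y^\theta(x)\in\Sigma^T$. The last token is its answer.

There are $N^M$ tables, and we measure complexity in terms of

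$$B=TMN.$$

The following are table classes.

- *Circuits* with $d$ inputs and $T$ gates of fan-in two. The slot is the position $t$. A rule names two wires and a truth table, and unwritten wires read as 0. The wiring is thus unknown to the learner, and $B=16T^2(d+T)^2$.
- *Automata* with $S$ states on $\{0,1\}^T$. The trace lists the visited states. The slot is the pair (current state, next input bit), and a rule names the next state. Here $B=2S^2T$.
- *Turing machines*, with tokens recording the new state, the written symbol and the head move, as in Joshi et al. (2025). The slot is the pair (state, scanned symbol), which can be computed from the prompt and the prefix.
- *Task compositions* (Barzilai et al., 2026), where each position applies one of $N$ known functions to the prefix.

**Data.** Samples $(x,y)$ are drawn independently from a distribution $P$ on $\mathcal X\times\Sigma^T$, whose prompt marginal $\mathcal D$ is arbitrary. A reward $r(x,y)\in\{0,1\}$ says which responses are acceptable.

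**Definition 1.** The pair $(P,r)$ is *$p$-covered* if there is a table $\theta^\star$, with trace $y^\star=y^{\theta^\star}$, such that for $\mathcal D$-almost every $x$,

$$r(x,y^\star(x))=1\qquad\text{and}\qquad P\big(y=y^\star(x)\mid x\big)\ge p.$$

We call $\theta^\star$ the *good thinker*. The other traces are unrestricted. They may be wrong, depend on $\theta^\star$, or come from outside the class. The reward may accept many of them.

In the *uniform mixture* of Joshi et al. (2026), there are $\kappa$ thinkers whose answers agree almost surely. Each sample uses one of them, chosen uniformly and independently of $x$. The reward checks the answer. This pair is $1/\kappa$-covered.

**Learning.** The learner may evaluate $r(x,\cdot)$ on sampled prompts only. In the uniform mixture this needs no additional oracle, since each sample displays its correct answer. The learner outputs a generator $h$, which may lie outside the class and has no access to $r$ at test time. We allow $h$ to abstain, written $\bot$, and count abstention as an error:

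$$\operatorname{err}(h)=\Pr_{x\sim\mathcal D}\big[h(x)=\bot\ \text{ or }\ r(x,h(x))=0\big].$$

An evaluation of $a$, $g_v$ or $r$ counts as one step.

## 3 A Warm-up on Parity

### 3.1 One thinker vs many thinkers

Consider the parity of $T+1$ unknown coordinates $i_0,\dots,i_T$ of $x\in\{0,1\}^d$. For each $b\in\{0,1\}^{T-1}$, with $b_T=0$, there is a circuit that writes

$$y_t=x_{i_0}\oplus\dots\oplus x_{i_t}\oplus b_t\qquad(t\in[T]).\tag{1}$$

Indeed, $y_1$ is a function of $x_{i_0}$ and $x_{i_1}$, and each later $y_t$ is a function of $y_{t-1}$ and $x_{i_t}$.

All $\kappa=2^{T-1}$ circuits give the right answer, and each can be learned from its own traces one gate at a time. In their uniform mixture, however, the first $T-1$ tokens are uniform and independent of $x$. So $\kappa$ thinkers can hide $\log\kappa$ steps of a computation completely.

A long computation might seem to offer many more hiding places. Different steps could be hidden on different prompts, and a trace that has left the good thinker could keep contradicting it afterwards. Our main result shows that these possibilities cost at most a constant factor in the exponent.

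### 3.2 Minority tokens & growth of the good share

Suppose that we have reconstructed a prefix of the good trace on a set $U$ of training prompts. Call a sample a *follower* if its own trace begins with the reconstructed prefix. Compare two rules for the next token, and let $\Delta\subseteq U$ be the set on which they disagree. One of the two, the *minority rule*, keeps at most half of the followers in $\Delta$.

We tentatively apply the minority rule on $\Delta$ and try to finish those responses recursively. The reward tells us whether the attempt worked, and either outcome is useful.

- If it worked, we keep the solution and remove $\Delta$ from $U$. It does not matter whether the solution imitates the good thinker. The two rules agree on what is left.
- If it failed, the minority rule cannot be the good one, and we discard it.

In both cases we may continue with the majority rule without losing the good thinker on the remaining prompts.

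Each level of recursion halves the followers, while on the good path at least about a $p$ fraction of the samples must remain followers. This suggests a depth of $\log(1/p)$. The halving holds only on average over $\Delta$, though, and some prompts may need a greater depth. We therefore let the recursion abstain at a fixed depth, but only on sets that still contain many followers. Few followers survive to that depth, so only a bounded fraction of the prompts is abandoned. Further rounds handle those prompts.

## 4 Theory

**Architecture.** The learned generator is a short list of *programs*. A program has a default rule for each position and slot, together with exceptions. An exception changes the next token and hands control to a subprogram. Subprograms are nested to depth $\lceil\log(1/p)\rceil+1$, where they abstain. The generator uses the first program in its list that does not abstain. Appendix A gives the definitions and the training algorithm.

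**Theorem 1 (Learning, Informal).** *For every table class and every $p$-covered pair $(P,r)$, Algorithm 3 returns, with probability at least $1-\delta$, a generator of error at most $\varepsilon$. Its costs are as follows.*

1. ***Samples:*** $\tilde O\big(B^{\lceil\log(1/p)\rceil+2}/(p\varepsilon)\big)$.
2. ***Training time:*** $\tilde O\big(B^{2\lceil\log(1/p)\rceil+4}/(p\varepsilon)\big)$.
3. ***Generation time:*** $O(TN\log(4/\varepsilon))$ *per prompt.*

*In particular, circuits, automata and Turing machines can be learned from a uniform mixture of $\kappa\ge2$ thinkers in time $\tilde O(B^{O(\log\kappa)}/\varepsilon)$.*

The formal statement is Theorem 4 in Appendix B. The proof has three steps. A counting argument bounds the number of abstentions of any successful recursive call. An invariant then shows that a call on the good thinker's path succeeds. Finally, a union bound over programs transfers these facts to unseen prompts.

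**Remark 1.** The learner need not know $p$. Coverage is used only to show that the algorithm does not report failure, and the error bound for a returned generator holds regardless. One can therefore try $p=2^{-i}$ with confidence parameter $\delta2^{-i-1}$, for $i=0,1,\dots$, and stop at the first success.

Next, we show that the logarithmic exponent cannot be avoided, even when all traces are correct and all thinkers belong to the class.

**Theorem 2 (Lower bounds, Informal).** *Fix a sufficiently large power of two $\kappa$, and consider uniform mixtures of $\kappa$ thinkers.*

1. ***Automata:*** *If random local functions of locality $\ell$ are pseudorandom up to stretch $n^{\Omega(\ell)}$, then every polynomial-time learner needs $B^{\Omega(\log\kappa)}$ samples, whatever the degree of its running time.*
2. ***Circuits:*** *Unconditionally, a statistical query learner with $q$ queries of tolerance $\tau$ needs $q/\tau^2\ge B^{\Omega(\log\kappa)}$.*

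The formal statements are Theorems 5 and 6. Both proofs mask intermediate values as in (1).

**Remark 2.** For their mixture of long and short parity sequences, Tsilivis et al. (2025) obtain a cost polynomial in $1/p$. Under its assumption, Theorem 2 rules out such a bound for general mixtures. The $O(\log(1/p))$ doublings remain, but finding each of them costs a factor polynomial in $B$.

## 5 Beyond Uniform Mixtures and Tables

### 5.1 Reinforcement learning from a reference model

The traces in Definition 1 can be rollouts of a pre-trained model $\pi_{\rm ref}$. Applying Theorem 1 to one rollout per prompt gives the following.

**Corollary 1.** *Suppose that some thinker $\theta^\star$ in a table class always receives reward 1, and that $\pi_{\rm ref}(y^\star(x)\mid x)\ge1/C$ for all $x$, where $C\ge2$. Then a generator with expected reward at least $1-\varepsilon$ can be learned, with probability at least $1-\delta$, in total time $\tilde O(B^{O(\log C)}/\varepsilon)$.*

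The verifier may check only a binary answer, so that wrong reasoning is often rewarded. Rajaraman et al. (2026) study sequence-level coverage for general classes and measure cost by the number of rollouts. Corollary 1 also accounts for the computation spent on fitting. Barzilai et al. (2026) prove that policy gradient learns task compositions when each correct step raises the chance of reward, and that it can fail otherwise. Corollary 1 uses coverage in place of that condition.

### 5.2 Two thinkers & a general class

Following Joshi et al. (2026), say that a class has *tractable consistency* if a polynomial-time algorithm, given pairs (prefix, next token) labeled by one member, finds a member that agrees with all of them. This property alone does not yield an analogue of Theorem 1.

**Theorem 3 (Two thinkers, Informal).** *Assume that the mod-2/mod-3 function of Boneh et al. (2018) is a weak pseudorandom function. Then there is a class with tractable consistency, with $T=2$, that cannot be learned in polynomial time from a uniform mixture of two thinkers.*

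The formal statement is Theorem 7. It lowers the number of thinkers needed for hardness in this model from $\omega(1)$ to two, with a different class and assumption from those of Joshi et al. (2026).

## 6 Discussion

We showed that the cost of mixing $\kappa$ table thinkers is $B^{\Theta(\log\kappa)}$, where the lower bound is conditional or restricted to statistical queries. Replacing all thinkers but one by an adversary does not change this order. We did not determine the constant in the exponent. The good thinker must be deterministic and correct almost surely. The case of a constant number of linear-threshold thinkers is not resolved here.

**Learning with heterogeneous chains of thought.** Besides the uniform mixture, Joshi et al. (2026) study noisy parities as a special case. They also study a model in which the prompt determines which thinker responds. That model can violate Definition 1, and they show that it is hard for two linear-threshold thinkers.

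When all $\kappa$ thinkers belong to a table class, a simpler approach than ours adapts the conversion of $\kappa$-term DNF to $\kappa$-CNF (Pitt and Valiant, 1988). It enumerates $\kappa$-tuples of table entries, so its exponent is linear in $\kappa$, and it relies on every trace having a source in the class. Theorem 1 has an exponentially smaller exponent and needs no assumption on the other sources.

**Origins of the techniques.** The idea of amplifying a rare learnable component by repeated doubling comes from Tsilivis et al. (2025). Charging minority decisions to a halving quantity is classical (Littlestone, 1988). A recursion that spends its budget on only one side of each split appears in the decision-tree algorithm of Ehrenfeucht and Haussler (1989). Removing solved examples follows Rivest (1987), and learning with abstention follows Rivest and Sloan (1988). The generalization step is an Occam argument (Blumer et al., 1987).

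In the lower bounds, masking wire values is familiar from garbled circuits (Beaver et al., 1990). The use of local generators follows Daniely and Vardi (2021) and Joshi et al. (2026). The statistical query argument is the standard one for parities (Kearns, 1998; Blum et al., 1994).

## A Models and Algorithms

### A.1 Architecture

A program completes a prefix of a given length $t_0\in\{0,\dots,T\}$. For each position $t>t_0$ and slot $j$, the rules meet in a knockout tournament. Rule 1 is the initial champion, and rules $v=2,\dots,N$ challenge the current champion in turn. We call $(t,j,v)$ a *comparison*. There are at most $B$ comparisons.

There is one program of depth 0, which abstains. A program of depth $k\ge1$ stores, for each comparison $(t,j,v)$:

- one bit, saying whether the champion or the challenger wins;
- optionally, a subprogram of depth $k-1$ for prefixes of length $t$.

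**Algorithm 1: Run$(\Pi,x,s)$**

```
if Π has depth 0: return ⊥
for t = |s|+1, ..., T:
    j ← a(x,s);  u ← 1
    for v = 2, ..., N:
        (w,l) ← winner and loser among {u,v} stored at (t,j,v)
        if (t,j,v) has a subprogram Π' and g_l(x,s) ≠ g_w(x,s):
            return Run(Π', x, s ∘ g_l(x,s))
        u ← w
    s ← s ∘ g_u(x,s)
return s
```

The position increases throughout an execution, so Run takes $O(TN)$ steps. We write $\Pi(x)$ for its output from the empty prefix.

### A.2 Training

Fix samples $(x_i,y_i)_{i\in[m]}$ and a slack parameter $\Lambda>0$. For $U\subseteq[m]$ and prefixes $\mathbf s=(s_i)$, the number of followers is

$$F(U,\mathbf s)=|\{i\in U:s_i\preceq y_i\}|.$$

We write $\mathbf s^v$ for the prefixes extended by rule $v$, that is, $s_i^v=s_i\circ g_v(x_i,s_i)$. Each call below works on its own copies of its arguments.

**Algorithm 2: Fit$(k,t_0,U,\mathbf s)$**, where all $s_i$ have length $t_0$

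```
if k = 0:
    if F(U,s) ≥ 0.9·p·|U| − 5Λ: return the abstaining program
    else: return FAIL
for t = t0+1, ..., T:
    for j = 1, ..., M:
        u ← 1
        for v = 2, ..., N:
            Δ ← { i ∈ U : a(x_i,s_i) = j and g_u(x_i,s_i) ≠ g_v(x_i,s_i) }
            if F(Δ,s^u) ≥ F(Δ,s^v): (w,l) ← (u,v)
            else:                   (w,l) ← (v,u)
            store the winner at (t,j,v)
            Π' ← Fit(k−1, t, Δ, s^l)
            if Π' ≠ FAIL: store Π' at (t,j,v);  U ← U \ Δ
            u ← w
        default[j] ← u
    for i ∈ U:
        u ← default[a(x_i,s_i)];  s_i ← s_i ∘ g_u(x_i,s_i)
if r(x_i,s_i) = 1 for all i ∈ U: return the stored program
else: return FAIL
```

**Algorithm 3: Learn$(p,\varepsilon,\delta)$.** Set

$$k=\lceil\log(1/p)\rceil+1,\quad R=\lceil3\ln(4/\varepsilon)\rceil,\quad \Lambda=3Bk+\ln\frac{6R}{\delta},\quad m=\Big\lceil\frac{24R\Lambda B^k}{p\varepsilon}\Big\rceil.$$

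For $\rho=1,\dots,R$:

1. Draw $m$ fresh samples.
2. Let $U_0$ be the set of indices on whose prompts all of $\Pi_1,\dots,\Pi_{\rho-1}$ abstain.
3. Set $\Pi_\rho=\mathrm{Fit}(k,0,U_0,\text{empty prefixes})$. If this call fails, report failure.

Return the generator $h$ that outputs the first value different from $\bot$ among $\Pi_1(x),\dots,\Pi_R(x)$, and $\bot$ if there is none.

## B Proofs

### B.1 Preliminaries

Let $X$ be a sum of independent Bernoulli variables, with $\mathbb EX=\mu$. For every $L>0$,

$$\Pr[X<0.9\mu-5L]\le e^{-L},\qquad \Pr\big[X>\tfrac{10}{9}\mu+5L\big]\le e^{-L}.\tag{2}$$

These follow from Markov's inequality and $\mathbb Ee^{\lambda X}\le\exp(\mu(e^\lambda-1))$ at $\lambda=\mp1/5$, since $1-e^{-1/5}>0.18$ and $e^{1/5}-1<2/9$.

**Lemma 1.** *For each prefix length, there are at most $2^{4B^k}$ programs of depth $k$.*

*Proof.* Let $n_k$ be the largest such number over all prefix lengths. Then $n_0=1$ and $n_k\le(2(1+n_{k-1}))^B\le(4n_{k-1})^B$. Since $B\ge2$, this gives $\log n_k\le2(B+\dots+B^k)\le4B^k$. ∎

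### B.2 Why is the exponent logarithmic?

The following proposition is deterministic and makes no assumption on the data.

**Proposition 1.** *Suppose that $\mathrm{Fit}(k,t_0,U,\mathbf s)$ returns a program $\Pi$. For every $i\in U$, the output $\mathrm{Run}(\Pi,x_i,s_i)$ is either $\bot$ or a response of reward 1. The number $A$ of indices with output $\bot$ satisfies*

$$0.9\,p\,A\le2^{-k}F(U,\mathbf s)+5\Lambda B^k.\tag{3}$$

*Proof.* We use induction on $k$. For $k=0$ we have $A=|U|$, and (3) is the test that the call passed.

Let $k\ge1$. Throughout the proof, $U$ and $\mathbf s$ denote the initial arguments. Let $\Delta_1,\dots,\Delta_J$, with $J\le B$, be the sets passed to the successful recursive calls made directly by this call. Let $\mathbf s^{(1)},\dots,\mathbf s^{(J)}$ be the prefixes passed with them. The sets are disjoint, because each is removed when its call succeeds.

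Until index $i$ is removed, Run and Fit build the same prefix for $x_i$. Fit removes $i$ at the first comparison that concerns its current slot, has a successful recursive call, and has two rules that disagree on it. This is exactly where Run enters a subprogram, and it does so with the prefix that Fit passes down.

If $i$ is never removed, Run outputs the string that passed the final reward check. The first claim therefore follows by induction, and all abstentions occur in the sets $\Delta_e$.

On $\Delta_e$, the winner and the loser append different tokens, so no sample follows both extended prefixes. A sample that follows either of them also follows its initial prefix $s_i$. The loser has no more followers than the winner. Hence

$$F(\Delta_e,\mathbf s^{(e)})\le\tfrac12F(\Delta_e,\mathbf s).$$

Summing the induction hypothesis over the disjoint sets gives

$$0.9\,p\,A\le\sum_{e=1}^J\Big(2^{-(k-1)}\cdot\tfrac12F(\Delta_e,\mathbf s)+5\Lambda B^{k-1}\Big)\le2^{-k}F(U,\mathbf s)+5\Lambda B^k.\qquad∎$$

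### B.3 Calls that follow the good thinker

Assume that $(P,r)$ is $p$-covered. Almost surely, all sampled prompts satisfy the two conditions of Definition 1. We say that a call is *faithful* if its arguments satisfy $s_i\preceq y^\star(x_i)$ for every $i\in U$.

**Lemma 2.** *Fix a round of Algorithm 3 and condition on the earlier rounds. With probability at least $1-\delta/(6R)$, every faithful call of depth 0 made in this round returns a program.*

*Proof.* Condition also on the prompts $x_1,\dots,x_m$ of this round. This fixes the arguments of the root call.

The sets in the later calls depend on the sampled traces, so we count all the sets that could occur. Given the arguments of a call, the arguments of one of its children are determined by:

- the comparison at which the child is called;
- the winner of that comparison and of each earlier one;
- whether each earlier child failed.

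There are at most $B\cdot4^B\le8^B$ possibilities. Thus a family $\mathcal U$ of at most $8^{Bk}$ subsets of $[m]$, fixed by our conditioning, contains the set of every depth-0 call.

The variables $Z_i=\mathbb 1\{y_i=y^\star(x_i)\}$ are conditionally independent, with means at least $p$. By (2) and a union bound, except with probability $8^{Bk}e^{-\Lambda}\le\delta/(6R)$,

$$\sum_{i\in U}Z_i\ge0.9\,p\,|U|-5\Lambda\qquad\text{for all }U\in\mathcal U.$$

In a faithful call, every $i\in U$ with $Z_i=1$ is a follower. Such a call therefore passes its test. ∎

**Proposition 2.** *On the event of Lemma 2, every faithful call made in the round returns a program. In particular, the root call does.*

*Proof.* We use induction on the depth, with Lemma 2 as the base case. Consider a faithful call of positive depth. Here $U$ and $\mathbf s$ denote the current values of the variables. We claim that, at the start of each iteration $t$,

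$$s_i\preceq y^\star(x_i)\qquad\text{for all }i\in U.\tag{4}$$

This holds initially. Suppose that it holds at the start of iteration $t$, and fix a slot $j$. Call a rule $z$ *right* if

$$g_z(x_i,s_i)=y^\star(x_i)_t\qquad\text{for all }i\in U\text{ with }a(x_i,s_i)=j.$$

By (4), rule $\theta_j^\star$ is right. During iteration $t$, the set $U$ only shrinks and the prefixes do not change until the last step. Hence a right rule stays right.

We show that if either participant in a comparison is right, then the winner is right after the comparison. If the winner was already right, there is nothing to prove. Otherwise the loser is right, so the recursive call on $\Delta$ is faithful. By induction it succeeds, and $\Delta$ is removed. The two rules agree on all remaining indices with slot $j$, so the winner is now right.

Rule $\theta_j^\star$ takes part in the tournament, so the final champion is right. This holds for every slot, and extending the prefixes therefore preserves (4).

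When the loop ends, every remaining index has $s_i=y^\star(x_i)$. This is also true if $t_0=T$ and the loop is empty. All these responses have reward 1, so the call returns a program. Finally, the root call is faithful because its prefixes are empty. ∎

### B.4 End-to-end learning result

**Theorem 4.** *Let $p\in(0,1]$ and $\varepsilon,\delta\in(0,1)$, and let $(P,r)$ be $p$-covered. With probability at least $1-\delta$, Algorithm 3 returns a generator $h$ with $\operatorname{err}(h)\le\varepsilon$. It uses at most $Rm$ samples and $O(RmTB^k+R^2mTN)$ steps. Evaluating $h$ takes $O(RTN)$ steps.*

*Proof.* Put $L=\Lambda B^k$, so that $L\ge3B^k+\ln(6R/\delta)$. Let $E_\rho$ be the set of prompts on which $\Pi_1,\dots,\Pi_\rho$ all abstain. Let $q_\rho=\mathcal D(E_\rho)$, with $E_0=\mathcal X$.

**One round.** Condition on the rounds before $\rho$. For each depth-$k$ program $\Pi$ that starts from the empty prefix, define

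$$\mathcal A_\Pi=\{x\in E_{\rho-1}:\Pi(x)=\bot\},\qquad \mathcal W_\Pi=\{x\in E_{\rho-1}:\Pi(x)\ne\bot,\ r(x,\Pi(x))=0\}.$$

For a set $G$ of prompts, let $\#G=|\{i\in[m]:x_i\in G\}|$. By (2) and Lemma 1, except with probability $(2\cdot2^{4B^k}+1)e^{-L}\le\delta/(2R)$, we have

$$|U_0|\le\tfrac{10}{9}mq_{\rho-1}+5L,\qquad \#G\ge0.9\,m\,\mathcal D(G)-5L\tag{5}$$

for every $G$ of the form $\mathcal A_\Pi$ or $\mathcal W_\Pi$.

With probability at least $1-\delta/R$, both (5) and the event of Lemma 2 hold. Assume that they do. By Proposition 2, the round returns a program $\Pi=\Pi_\rho$. Since $2^{-k}\le p/2$, Proposition 1 gives

$$\#\mathcal W_\Pi=0,\qquad \#\mathcal A_\Pi\le\frac59|U_0|+\frac{50L}{9p}.$$

We combine these bounds with (5). First, $\mathcal D(\mathcal W_\Pi)\le6L/m$. Second, since $E_\rho=\mathcal A_\Pi$,

$$mq_\rho\le\frac{10}{9}\left[\frac59\Big(\frac{10}{9}mq_{\rho-1}+5L\Big)+\frac{50L}{9p}+5L\right]\le0.7\,mq_{\rho-1}+\frac{15L}{p}.$$

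**Union bound.** With probability at least $1-\delta$, these conclusions hold in all $R$ rounds. Then $q_R\le0.7^R+50L/(pm)$, and $0.7^R\le\varepsilon/4$. The generator errs only on $E_R$ and on the sets $\mathcal W_{\Pi_\rho}$ of the individual rounds. Since $R\ge5$,

$$\operatorname{err}(h)\le\frac\varepsilon4+\frac{(50+6R)L}{pm}\le\frac\varepsilon4+\frac{16RL}{pm}\le\varepsilon.$$

**Running time.** Each call has at most $B$ children, so a round performs $O(B^k)$ comparisons and calls. Each costs $O(mT)$ steps, including the handling of prefixes. Computing $U_0$ costs $O(RmTN)$ steps per round. Evaluating $h$ requires at most $R$ executions of Run. ∎

Theorem 1 follows by substituting the parameters of Algorithm 3 and using $T\le B$.

### B.5 Lower bounds

We use the following quantitative form of the security of Goldreich's (2000) generator on random hypergraphs. The XOR-MAJ predicates of Applebaum and Lovett (2016) are the usual candidates.

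**Assumption 1.** There are $\alpha>0$, $\ell_0\ge2$ and predicates $Q_\ell:\{0,1\}^\ell\to\{0,1\}$ such that the following holds for each fixed $\ell\ge\ell_0$. Draw $\sigma\in\{0,1\}^n$ uniformly, and draw $\lfloor n^{\alpha\ell}\rfloor$ independent uniform $\ell$-tuples $I$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes the pairs $(I,Q_\ell(\sigma_I))$ from pairs with independent uniform labels with advantage at least $1/3$ for infinitely many $n$.

As usual, a polynomial-time learner must output a predictor that can be evaluated in polynomial time. The lower bounds apply even if it predicts only the answer.

**Theorem 5.** *Under Assumption 1, fix $\ell\ge\ell_0$ and $\kappa=2^{\ell-1}$. No algorithm running in time polynomial in $B$ learns automata from uniform mixtures of $\kappa$ thinkers, with $\varepsilon=\delta=1/20$, using at most $B^{(\alpha/3)\log\kappa}$ samples for all large $B$.*

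*Proof.* Let $n$ be a large power of two and $T=\ell\log n$. A prompt lists the binary encodings of a random tuple $I=(i_1,\dots,i_\ell)$.

**The thinkers.** The states are two absorbing answer states, 0 and 1, and the pairs $(c,w)$ of bit strings with $|c|<\ell$ and $|w|<\log n$. The start state has both strings empty.

For $b\in\{0,1\}^{\ell-1}$, thinker $b$ appends each input bit to $w$ until a bit completes an index $i$. At that point, let $t=|c|+1$.

- If $t<\ell$, it moves to the state $(c\circ(\sigma_i\oplus b_t),\text{ empty})$.
- If $t=\ell$, it moves to the answer state $Q_\ell((c\oplus b)\circ\sigma_i)$.

Every thinker answers $Q_\ell(\sigma_I)$. There are at most $2^\ell n$ states, so $B\le2\cdot4^\ell n^2\ell\log n\le n^3$ for large $n$.

**Simulating the mixture.** A trace is a fixed, efficiently computable function of $I$, the answer, and the string $c=(\sigma_{i_t}\oplus b_t)_{t<\ell}$. Each sample has a fresh uniform $b$. Its string $c$ is therefore uniform and independent of $\sigma$, of $I$ and of the other samples. Given $(I,Q_\ell(\sigma_I))$, we obtain an exact sample of the mixture by drawing $c$ ourselves.

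**The distinguisher.** Suppose that a learner as in the statement exists. For large $n$, it uses at most $n^{\alpha(\ell-1)}\le\lfloor n^{\alpha\ell}\rfloor-1$ samples. We convert that many challenge pairs into traces and run the learner. We then evaluate its predictor on one unused tuple, and accept if the predicted answer equals that tuple's label. We reject if the learner or the predictor exceeds its resource bounds.

With pseudorandom labels, we accept with probability at least $1-\delta-\varepsilon=0.9$. With uniform labels, the unused label is independent of the prediction, so we accept with probability at most $1/2$. This contradicts Assumption 1. ∎

A *statistical query* of tolerance $\tau$ is a function $\psi(x,y)\in[-1,1]$, answered by an arbitrary number within $\tau$ of $\mathbb E_P\psi$.

**Theorem 6.** *Let $d>T\ge2$ and $\kappa=2^{T-1}$. Suppose that an algorithm makes at most $q$ statistical queries of tolerance $\tau$. Suppose also that, on every uniform mixture of $\kappa$ circuits with $d$ uniform input bits and $T$ gates, it achieves error at most $1/4$ with probability at least $1/2$. Then*

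$$\frac q{\tau^2}+4\ge\frac12\binom d{\log\kappa+2}.$$

*Proof.* For $I\subseteq[d]$ of size $T+1=\log\kappa+2$, let $P_I$ be the mixture (1), and let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. Let $P_0$ be uniform on prompts and traces. For a query $\psi$, define

$$\varphi(x)=\tfrac12\,\mathbb E_u\big[\psi(x,u\circ0)-\psi(x,u\circ1)\big]\in[-1,1],$$

where $u\in\{0,1\}^{T-1}$ is uniform. Then $\mathbb E_{P_I}\psi-\mathbb E_{P_0}\psi=\mathbb E_x[\varphi(x)\chi_I(x)]$. By Parseval's identity, this exceeds $\tau$ in absolute value for at most $1/\tau^2$ sets $I$.

Let the oracle for $P_I$ answer $\mathbb E_{P_0}\psi$ whenever this is allowed, and $\mathbb E_{P_I}\psi$ otherwise. Fix the coins of the algorithm. For all but at most $q/\tau^2$ sets $I$, it receives exactly the answers of $P_0$, and so it outputs the same predictor.

Encode the answers $0,1,\bot$ of this predictor as $1,-1,0$. Error at most $1/4$ on $P_I$ implies correlation at least $1/2$ with $\chi_I$. By Parseval's identity, this happens for at most four sets $I$. Thus, for each choice of coins, the algorithm succeeds on at most $q/\tau^2+4$ sets. Averaging over the coins and over $I$ proves the claim. ∎

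For fixed $\kappa$, these circuits have $B=\Theta(d^2)$. This gives the second part of Theorem 2.

### B.6 Two thinkers

The next assumption is the polynomial security of the LPN-style candidate of Boneh et al. (2018). Cheon et al. (2020) give exponential-time attacks on it, and we know of no polynomial-time attack.

**Assumption 2.** For a uniform key $\sigma\in\{0,1\}^d$, let

$$f_\sigma(x)=(\langle\sigma,x\rangle\bmod2)\oplus\mathbb 1\{\langle\sigma,x\rangle\equiv1\pmod 3\},\qquad x\in\{0,1\}^d.$$

Polynomially many pairs $(x,f_\sigma(x))$ with uniform $x$ are computationally indistinguishable from pairs with independent uniform labels.

Let $\mathcal F_d$ be the following class of binary next-token generators.

- On a prompt $x\in\{0,1\}^d$, a member outputs $b\oplus\mathbb 1\{x\in V\}$. Here $b$ is a bit and $V$ is an affine subspace of $\mathbb F_3^d$, possibly empty.
- On $(x,y_1)\in\{0,1\}^{d+1}$, it outputs an affine function over $\mathbb F_2$.
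- On strings of any other length, it outputs 0.

**Theorem 7.** *The class $\mathcal F_d$ has $2^{O(d^2)}$ members and has tractable consistency. Under Assumption 2, no polynomial-time algorithm learns it, with $T=2$ and $\varepsilon=\delta=1/20$, from uniform mixtures of two thinkers.*

*Proof.* A member is described by a bit, at most $d+1$ points of $\mathbb F_3^d$, and $d+2$ coefficients in $\mathbb F_2$. This gives the bound on the size.

To fit the first token, we try both values of $b$. For each, we let $V$ be the affine hull of the prompts labeled $b\oplus1$, and check that it contains no prompt labeled $b$. For the true $b$, this hull lies inside the true subspace, so the check succeeds. The second token is fitted by Gaussian elimination.

For hardness, let $x$ be uniform. Consider the two members of $\mathcal F_d$, indexed by $b\in\{0,1\}$, that write

$$y_1=b\oplus\mathbb 1\{\langle\sigma,x\rangle\equiv1\pmod3\},\qquad y_2=y_1\oplus b\oplus(\langle\sigma,x\rangle\bmod2).$$

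Both answer $f_\sigma(x)$. In their uniform mixture, $y_1$ is a fresh uniform bit, so samples can be simulated exactly from pairs $(x,f_\sigma(x))$. Given a learner, the distinguisher from the proof of Theorem 5 has advantage at least $0.4$, which contradicts Assumption 2. ∎
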